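# The Probability Ranking Principle for $F_1$ Holds Under Nine-wise, but Not Eight-wise, Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Lewis showed that when documents are judged independently, the expected F-measure is maximized by ranking them on probability of class membership and assigning some number from the top. With arbitrary dependence this is known to fail. We determine how much independence is needed. If every nine judgments are independent, then every classification that maximizes expected $F_1$ respects the ranking exactly, whatever the number of documents and their probabilities. With eight in place of nine, there are test sets on which no such classification does. For $F_\beta$ with $0<\beta\le 1/\sqrt2$, the order of independence needed is exactly seven. It is finite for every $\beta$, and grows as $\Theta(\log\beta)$ for large $\beta$. The guarantees require that the system be free to choose how many documents to assign. Under a fixed quota, no bounded order of independence suffices.

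## 1 Introduction

A system that classifies $n$ documents without supervision must choose among $2^n$ classifications. For Van Rijsbergen's F-measure, Lewis [1] cut the choice to $n+1$ by establishing the Probability Ranking Principle (PRP): an optimal classification never passes over one document in favor of a less probable one. Efficient algorithms for maximizing the expected F-measure are built on this result [2, 3, 4].

What is known about the principle depends on how the judgments of class membership are related:

- If they are mutually independent, the PRP holds for the F-measure [1] and for a broad family of other measures [5].
- If they are arbitrary, the PRP fails. Waegeman and colleagues [6, Theorem 4.5] give distributions on which every cutoff of the ranking is suboptimal.
- Methods that allow for dependence therefore use information about the joint distribution to decide which documents to assign [6, 7, 8].

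This paper asks how far the independence assumption can be weakened with the conclusion left intact. We use the standard scale of $t$-wise independence. Limited independence usually preserves a property only approximately, and the PRP must order documents whose probabilities are arbitrarily close. One might therefore expect that $t$ has to grow with $n$. We show that a constant is enough, and we find the least constant for two widely used measures, $F_1$ and $F_{0.5}$.

Section 2 defines the problem and states the results. Section 3 shows why the usual proof of the PRP cannot give them. Section 4 describes the argument that replaces it, and Section 5 describes the matching counterexamples. We close with limitations and open questions. Complete proofs are in the appendices.

## 2 Measuring Independence

As in [1], the judgment of document $l$ is a Bernoulli variable $Z_l$ with parameter $p_l$, and $R=\sum_l Z_l$ is the number of class members. A classification is the set $S$ of documents assigned to the class. For $0<\beta<\infty$ and nonempty $S$, its effectiveness is

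$$F_\beta(S,\vec Z)=\frac{(1+\beta^2)\sum_{l\in S}Z_l}{|S|+\beta^2R}.$$

The empty classification scores a constant $C_F\in[0,1]$ if $R=0$, and scores 0 otherwise. Our results hold for every such $C_F$.

Throughout we put $\delta=1/\beta^2$ and write $\mathrm E_l$ for expectation given $Z_l=1$. The expected effectiveness of a nonempty $S$ is then $(1+\delta)f(S)$, where

$$f(S)=\sum_{l\in S}p_l\,\mathrm E_l\!\left[\frac1{\delta|S|+R}\right].\tag{1}$$

Call $S$ *optimal* if it maximizes expected effectiveness over all $2^n$ classifications. Call it *ranked* if $p_i\ge p_j$ whenever $i\in S$ and $j\notin S$. The judgments are *$t$-wise independent* if every set of at most $t$ of them is mutually independent. We study the following statement.

> **The Probability Ranking Principle of Order $t$:** For any number of documents with $t$-wise independent judgments, every optimal classification is ranked.

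Let $t(\beta)$ be the least $t$ for which this is true of $F_\beta$. Figure 1 gives our results.

| Measure | Order of independence needed |
|---|---|
| $0<\beta\le1/\sqrt2$ | $t(\beta)=7$ |
| $1/\sqrt2<\beta<1$ | $7\le t(\beta)\le9$ |
| $\beta=1$ | $t(\beta)=9$ |
| $\beta>1$ | $9\le t(\beta)<\infty$ |
| $\beta\to\infty$ | $(2-o(1))\log_2\beta\le t(\beta)\le(4+o(1))\log_2\beta$ |

*Figure 1: The upper bounds are Theorem 1 (Appendix A). The lower bounds are Theorems 2 and 3 (Appendices C and D).*

In our counterexamples no optimal classification is ranked. Figure 1 therefore remains true if the principle asks only that *some* optimal classification be ranked.

Nine-wise independence is far weaker than mutual independence. It imposes $O(n^9)$ linear conditions, so it can be met by a distribution supported on only $O(n^9)$ of the $2^n$ judgment vectors.

## 3 Exchanging Documents

The natural way to prove the PRP is to show that exchanging an assigned document for a more probable one improves expected effectiveness. Appendix B of [1] takes this route. One step there removes the denominators from a sum over judgment vectors, although they vary from term to term. If that step were valid, it would establish the PRP under any dependence, contrary to [6]. The theorem itself is correct [5], but the exchange relies on independence of unbounded order, as the following example shows.

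**The parity example.** Let $T$ consist of $t$ independent documents of probability $1/2$, and let $Y$ be the number of class members among them. Fix $0<p\le 1/4$ and add two documents:

- Document $i$ is a member with probability $2p$ when $Y$ is even, and is never a member when $Y$ is odd.
- Document $j$ is a member with probability $p$, independently of everything else.

Any $t$ judgments that include $Z_i$ omit a document of $T$, so the judgments are $t$-wise independent. Also $p_i=p_j=p$. Write $T+i$ for $T\cup\{i\}$. When $Z_i\ne Z_j$ we have $R=Y+1$, so

$$f(T+i)-f(T+j)=p\,\mathrm E\!\left[\frac{(-1)^Y}{\delta(t+1)+1+Y}\right]=\frac p{2^t}\int_0^1u^{\delta(t+1)}(1-u)^t\,du>0.\tag{2}$$

The inequality persists if $p_j$ is raised slightly. Exchanging $i$ for the more probable $j$ then lowers expected effectiveness. In particular, if the system must assign exactly $t+1$ documents, the PRP fails under $t$-wise independence for every $t$ and $\beta$.

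## 4 Adding and Dropping Documents

Suppose $S$ contains $i$ but omits a more probable document $j$. Instead of exchanging the two, we show that it pays either to add $j$ or to drop the least probable document of $S$. We do this by proving that a weighted sum of the two gains is positive.

Under $(2m+1)$-wise independence, conditioning on one judgment leaves the first $2m$ moments of the remaining count known. These moments confine each expectation in Equation 1 to a short interval. Bounds of this kind come from Gauss quadrature and the classical moment problem [9]. Benjamini, Gurel-Gurevich and Peled [10], and Peled, Yadin and Yehudayoff [11], used that theory to bound probabilities under limited independence, and we borrow the idea from them. To get an exact conclusion, we show that the weighted sum has enough slack to cover the whole interval.

A rough calculation suggests where the numbers in Figure 1 come from. Suppose only a few documents are assigned, while a great many improbable ones supply about $\mu$ class members. The slack is then of order $\mu^{-3}$, and the length of the interval is of order $\mu^{-m}$. So $m=2$ is too small, $m=3$ depends on the constants, and $m=4$ succeeds for large $\mu$. Appendices A and B prove the needed inequalities for every test set.

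## 5 Defeating the Ranking

Our counterexample has three special documents, with $p_1>p_2>p_3$, and a large background of much less probable documents. The background contains about $\mu$ class members, so finding one member normally earns a score of order $1/\mu$.

However, when document 3 is a member, we let the background contain no members with probability $5/\mu^3$. On those occasions, finding document 3 earns a constant score. Other small changes conceal this event from every set of eight judgments.

We then take $p_2$ just above $p_3$, at the level where assigning these documents is barely worthwhile. For $F_1$, the concealed event contributes about $\frac{25}{12}\mu^{-3}$, against a slack of about $2\mu^{-3}$. The unranked classification $\{1,3\}$ therefore beats every ranked one. Appendix C gives the construction, with a six-wise version that works for every $\beta$.

For large $\beta$, assigning an extra document costs very little, and the slack shrinks accordingly. Appendix D shows that the parity example then defeats the ranking even without a quota.

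## 6 Discussion

The results say which classifications a system must consider. They do not say that the best cutoff is the one computed under mutual independence. They also assume that the system ranks on the true probabilities, and nine-wise independence still excludes pairwise correlations such as those between duplicate documents.

The counterexamples mark where exact optimality ends. The advantages we exhibit for unranked classifications are very small, and we do not offer them as evidence that ranking performs badly in practice.

## 7 Future Work

We have not located the point between $1/\sqrt2$ and 1 at which seven-wise independence stops being enough. The exact order for $F_2$ is open, as is the factor of two between our bounds for large $\beta$. It would also be useful to know which other measures that satisfy the PRP under independence do so at some finite order.

## 8 Conclusion

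The independence assumption in Lewis's theorem can be replaced by independence of a fixed order that does not depend on the test set. The least such order is nine for $F_1$ and seven for $F_{0.5}$. This is possible because the system chooses its own cutoff: where an exchange would fail to improve an unranked classification, adding or dropping one document succeeds.

## A $F_\beta$ Satisfies the PRP Under Limited Independence

**Theorem 1:** The order $t(\beta)$ is finite for all $0<\beta<\infty$. It is at most 9 for $\beta\le1$, at most 7 for $\beta\le1/\sqrt2$, and at most $(4+o(1))\log_2\beta$ as $\beta\to\infty$.

We need three lemmas. Let $V$ be a finite sum of mutually independent Bernoulli variables, with mean $\mu$ and variance $v$. Fix $c\ge1+\delta$ and an integer $m\ge2$, and put $D=c+\mu$. Say that a random variable *matches to order $r$* if it is always at least $c$ and has the same first $r$ moments as $c+V$.

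Gauss quadrature [9, Section 3.4] supplies a random variable $X$ that takes at most $m$ values and matches to order $2m-1$. (If $V$ takes at most $m$ values, use $X=c+V$.) Define

$$a_-=\mathrm E\frac1{X-\delta},\qquad a_0=\mathrm E\frac1X,\qquad a_+=\mathrm E\frac1{X+\delta},\qquad\lambda=\frac{a_0-a_+}{a_--a_0}\in(0,1),$$

$$\psi(x)=\frac{\lambda}{x-\delta}-\frac{1+\lambda}x+\frac1{x+\delta},\qquad w(x)=\frac1{x(x^2-\delta^2)}.$$

Then $\mathrm E\psi(X)=0$. Moreover,

$$\psi(x)=\delta(1-\lambda)(M-x)w(x),\qquad\text{where }M=\delta\,\frac{1+\lambda}{1-\lambda}.\tag{3}$$

Finally, let

$$W=\inf_q\frac{\mathrm E[q(V)^2]}{c\,q(-c)^2},$$

the infimum being over polynomials $q$ of degree at most $m$ with $q(-c)\ne0$.

**Lemma 1:**

(a) If $N$ matches to order $2m-1$, then $\mathrm E[1/(N+\delta)]\ge a_+$.

(b) Some polynomial $h$ of degree at most $2m-1$ satisfies $h\le\psi$ on $[c,\infty)$ and $\mathrm Eh(c+V)=0$.

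(c) For some $\tau>0$, we have $\psi(x)\ge\tau\psi(x+1)$ for all $x\ge c$.

(d) If $N$ matches to order $2m$, then $\mathrm E[1/N]\le a_0+W$.

**Proof:** Let $x_1<\dots<x_r$ be the values of $X$. For a smooth function $g$, let $h$ be the polynomial of degree at most $2r-1$ that agrees with $g$ in value and derivative at these points. In terms of divided differences,

$$g(x)-h(x)=g[x_1,x_1,\dots,x_r,x_r,x]\prod_{s=1}^r(x-x_s)^2.$$

For $g(x)=1/(x+\delta)$, divided differences of even order are positive. Hence $\mathrm Eg(N)\ge\mathrm Eh(N)=\mathrm Eh(X)=a_+$, which is (a).

For $g(x)=(M-x)w(x)$, Leibniz's rule shows that the divided difference equals

$$(M-x_1)\,w[x_1,x_1,x_2,x_2,\dots,x_r,x_r,x]-w[x_1,x_2,x_2,\dots,x_r,x_r,x].$$

The derivatives of $w$ alternate in sign on $(\delta,\infty)$, since this is true of each of its factors $1/(x-\delta)$, $1/x$ and $1/(x+\delta)$. So the first divided difference of $w$ is positive and the second is negative. Also $M\ge x_1$, because $\mathrm E\psi(X)=0$. The expression is therefore nonnegative, and (b) follows from Equation 3.

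For (c), note that $w(x)/w(x+1)$ is decreasing, and let $\tau$ be its value at $M$. Then

$$(M-x)w(x)\ge\tau(M-x)w(x+1)\ge\tau(M-x-1)w(x+1).$$

For (d), take any admissible $q$ and put $g(x)=q(x-c)^2/q(-c)^2$. Since $g(0)=1$, the function $(1-g(x))/x$ is a polynomial of degree at most $2m-1$. Thus

$$\mathrm E\frac1N=\mathrm E\frac{1-g(X)}X+\mathrm E\frac{g(N)}N\le a_0+\frac{\mathrm Eg(c+V)}c.\qquad\blacksquare$$

**Lemma 2:**

$$\frac{2a_+}{1+\lambda}-a_0\ \ge\ \frac{\delta v}{D(D+1)^3}.$$

**Proof:** Let $a(z)=\mathrm E[1/(X+z)]$ and $H(z)=1/a(z)$. Substituting the definition of $\lambda$, the left side becomes

$$\frac{2a_+a_--a_0(a_++a_-)}{a_--a_+}=\frac{2H(0)-H(\delta)-H(-\delta)}{H(0)\,\big(H(\delta)-H(-\delta)\big)}.\tag{4}$$

If $v=0$, then $H$ is linear and both sides of the lemma vanish. Assume $v>0$.

The rational function $a$ has one zero between each two consecutive poles, and its derivative there is negative. Therefore

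$$H(z)=z+D-\sum_s\frac{b_s}{z+y_s},\qquad b_s>0,\quad y_s>c.$$

Let $\kappa_3$ be the third central moment of $X$, which equals that of $V$. Expanding in $u=z+D$ at infinity gives $H=u-v/u+\kappa_3/u^2+O(u^{-3})$. So $\sum b_s=v$ and $\sum b_s(y_s-D)=\kappa_3$. A Bernoulli variable has third central moment $p(1-p)(1-2p)$, so $\kappa_3\le v$. If $Y$ takes the value $y_s$ with probability $b_s/v$, it follows that $\mathrm EY\le D+1$.

Put $B=\mathrm E[1/(Y^2-\delta^2)]$. Then Expression 4 equals

$$\frac{\delta v\,\mathrm Ew(Y)}{H(0)(1+vB)}.$$

Jensen's inequality gives $B\ge(D+1)^{-2}$ and $H(0)\le D-v/(D+1)$. Two decreasing functions of $Y$ have nonnegative covariance, so $\mathrm Ew(Y)\ge B\,\mathrm E[1/Y]\ge B/(D+1)$. Hence Expression 4 is at least

$$\frac{\delta v}{\big(D(D+1)-v\big)\big((D+1)^2+v\big)}\ge\frac{\delta v}{D(D+1)^3}.\qquad\blacksquare$$

**Lemma 3:** The bound $W\le\delta v/(D(D+1)^3)$ holds for every $V$ in each of these cases:

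(i) $m=4$, $\delta\ge1$ and $c\ge3$.

(ii) $m=3$, $\delta\ge2$ and $c\ge5$.

(iii) $m=m(\delta)$ and $c\ge1$, where $m(\delta)\ge5$ depends only on $\delta$ and equals $(1+o(1))\log_2(1/\delta)$ as $\delta\to0$.

Appendix B proves this lemma.

**Proof of Theorem 1:** Choose $m$ according to a case of Lemma 3 that applies to $\delta$. We show that $t(\beta)\le2m+1$.

Assume for contradiction that the judgments are $(2m+1)$-wise independent and that $S$ is optimal but not ranked. Let $i$ be a least probable document of $S$, and choose $j\notin S$ with $p_j>p_i$. If $p_i=0$, exchanging $i$ for $j$ increases Equation 1. So $0<p_i<1$.

Put $k=|S|$, $c=1+\delta k$ and $N=\delta k+R$. Let $V$ be a sum of mutually independent Bernoulli variables with parameters $p_l$, $l\ne i$. We bound the contribution of each document in turn.

*Document $i$.* Given $Z_i=1$, the other judgments are $2m$-wise independent with unchanged probabilities. So $N$ matches to order $2m$, and Lemma 1 gives

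$$\mathrm E_i\frac1{N+\delta}\ge a_+,\qquad\mathrm E_i\frac1N\le a_0+W.\tag{5}$$

*Document $j$.* Given $Z_j=1$, replace $Z_i$ by its maximum with an independent coin, chosen so that the new variable has parameter $p_j$. This can only increase $N$, and afterwards $N$ matches to order $2m$. Hence

$$\mathrm E_j\frac1{N+\delta}\ge a_+.\tag{6}$$

*The other documents of $S$.* For $l\in S-i$ we claim that

$$\mathrm E_l\,\psi(N)\ge0.\tag{7}$$

Let $Y=R-Z_i-Z_l$. Given $Z_l=1$ and either value of $Z_i$, the first $2m-1$ moments of $Y$ are those of an independent sum. So, with $h$ from Lemma 1(b), the conditional expectations $\eta_0$ of $h(c+Y)$ and $\eta_1$ of $h(c+1+Y)$ do not depend on the value of $Z_i$. They satisfy

$$(1-p_l)\eta_0+p_l\eta_1=\mathrm Eh(c+V)=0.$$

Let $u_z=\mathrm E[\psi(c+z+Y)\mid Z_l=1,Z_i=z]$, so that $\mathrm E_l\psi(N)=(1-p_i)u_0+p_iu_1$. Parts (b) and (c) of Lemma 1 give

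$$u_1\ge\eta_1,\qquad u_0\ge\eta_0,\qquad u_0\ge\tau\eta_1.$$

If $\eta_1\ge0$, then $u_0$ and $u_1$ are both nonnegative. If $\eta_1<0$, then $\eta_0>0$, and since $p_i\le p_l$,

$$\mathrm E_l\psi(N)\ge(1-p_i)\eta_0+p_i\eta_1\ge(1-p_l)\eta_0+p_l\eta_1=0.$$

This proves (7).

Now suppose $k\ge2$. By Equation 1,

$$\begin{aligned}&\big[f(S+j)-f(S)\big]+\lambda\big[f(S-i)-f(S)\big]\\&\quad=\sum_{l\in S-i}p_l\,\mathrm E_l\psi(N)+p_j\mathrm E_j\frac1{N+\delta}+p_i\mathrm E_i\frac1{N+\delta}-(1+\lambda)p_i\mathrm E_i\frac1N\\&\quad>p_i\big[2a_+-(1+\lambda)(a_0+W)\big],\end{aligned}$$

where we used (5), (6), (7) and $p_j>p_i$. Since $c\ge1+2\delta$, the condition on $c$ in Lemma 3 holds. Lemmas 2 and 3 make the last line nonnegative. So $S+j$ or $S-i$ is strictly better than $S$, a contradiction.

If $k=1$, then (5) and (6) give $f(S+j)-f(S)>p_i(2a_+-a_0-W)$. Here $c=1+\delta$, so

$$2a_+-a_0=\mathrm E\frac{X-\delta}{X(X+\delta)}\ge\frac1c\,\mathrm E\frac1{X+\delta}\ge\frac1{c(D+\delta)}.$$

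Taking $q(x)=x-\mu$ and using $v\le\mu\le D-\delta$ gives

$$W\le\frac v{cD^2}\le\frac1{c(D+\delta)}.$$

Thus $S+j$ is strictly better than $S$, again a contradiction. $\blacksquare$

## B Bounds on the Uncertainty $W$

We prove Lemma 3. If $v=0$, the choice $q(x)=x-\mu$ gives $W=0$, so assume $v>0$. Define the Charlier polynomials by

$$\sum_{r\ge0}C_r(x)\frac{z^r}{r!}=e^{-\mu z}(1+z)^x.$$

We use $q=C_m-\mathrm EC_m(V)$, for which $\mathrm E[q(V)^2]=\mathrm{var}[C_m(V)]$. If $\Gamma_c$ is a gamma variable of shape $c$ and scale 1, then

$$K_r(c):=(-1)^rC_r(-c)=\sum_{d=0}^r\binom rd c(c+1)\cdots(c+d-1)\,\mu^{r-d}=\mathrm E(\mu+\Gamma_c)^r.\tag{8}$$

Write $V=\sum_lV_l$, where $V_l$ has parameter $p_l$ and variance $v_l$. For a set $U$ of indices put

$$v_U=\prod_{l\in U}v_l,\qquad p(U)=\sum_{l\in U}p_l,\qquad s_r(U)=\sum_{l\notin U}p_l^r.$$

Also put $s=\sum_lp_l^2=\mu-v$. Expanding $(1+z)^V=\prod_l\big(1+p_lz+(V_l-p_l)z\big)$ into orthogonal terms gives

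$$\mathrm EC_m(V)=m!\,\gamma_\emptyset,\qquad\mathrm{var}[C_m(V)]=(m!)^2\sum_{1\le|U|\le m}\gamma_U^2v_U,\tag{9}$$

where $\gamma_U$ is the coefficient of $z^{m-|U|}$ in

$$e^{-\mu z}\prod_{l\notin U}(1+p_lz)=\exp\Big(-p(U)z-\frac{s_2(U)}2z^2+\frac{s_3(U)}3z^3-\frac{s_4(U)}4z^4+\cdots\Big).$$

We will use three elementary bounds:

$$\sum_{|U|=r}v_U\le\frac{v^r}{r!},\qquad\sum_lv_lp_l^2\le\frac s4,\qquad\sum_lv_lp_l^4\le\frac s8.$$

The last holds because $p^3(1-p)\le27/256$.

**Case (i).** For $m=4$, the contributions to the variance in Equation 9 are bounded as follows.

| Size of $U$ | $\gamma_U$ | Bound on $\gamma_U^2$ | Bound on contribution |
|---|---|---|---|
| 4 | $1$ | $1$ | $24v^4$ |
| 3 | $-p(U)$ | $3\sum_{l\in U}p_l^2$ | $216v^2s$ |
| 2 | $\frac12(p(U)^2-s_2(U))$ | $\frac14(8\sum_{l\in U}p_l^4+s^2)$ | $144vs+72v^2s^2$ |
| 1 | $-\frac16p(U)^3+\frac12p(U)s_2(U)+\frac13s_3(U)$ | $(5s/6)^2$ | $400vs^2$ |

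Since $v+s=\mu$, adding these gives

$$\mathrm{var}[C_4(V)]\le v\,(24\mu^3+400\mu^2+144\mu).$$

Also $\mathrm EC_4(V)=3s^2-6\sum_lp_l^4\le3\mu^2$, so $q(-c)\ge L:=K_4(c)-3\mu^2>0$. Put $\Delta=D(D+1)^3$. As $\delta c\ge3$, it suffices to show that

$$3L^2/\Delta\ge24\mu^3+400\mu^2+144\mu.\tag{10}$$

We have $L^2/\Delta\ge2L-\Delta$, and expansion gives

$$2L-\Delta=\mu^4+(4c-3)\mu^3+(6c^2+3c-9)\mu^2+(c+1)(4c^2+11c-1)\mu+c(c+1)(c^2+8c+11).$$

For $c\ge3$ this is at least $\mu^4+9\mu^3+54\mu^2+272\mu+528$. So the left side of (10) exceeds the right by at least

$$3\mu^4+3\mu^3-238\mu^2+672\mu+1584=(\mu-5)^2(3\mu^2+33\mu+17)+17\mu+1159>0.$$

**Case (ii).** For $m=3$, sets of size 3, 2 and 1 have $\gamma_U$ equal to $1$, $-p(U)$ and $\frac12(p(U)^2-s_2(U))$ respectively. The last is at most $s/2$ in absolute value. Hence

$$\mathrm{var}[C_3(V)]\le6v^3+18vs+9vs^2\le9v\mu(\mu+2).$$

Since $\mathrm EC_3(V)=2\sum_lp_l^3\ge0$, we have $|q(-c)|\ge K_3(c)\ge D^3$. The required inequality now follows from

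$$\frac{\delta cD^5}{(D+1)^3}\ge10D(D-3)\ge10(\mu+5)(\mu+2)>9\mu(\mu+2).$$

**Case (iii).** Let $V'$ be $V$ with one term of parameter $p$ removed, or $V$ itself with $p=0$. In either case $p\le\sqrt\mu$. On the circle $|z|=\rho$,

$$\mathrm E\big|e^{-\mu z}(1+z)^{V'}\big|^2\le\exp\big(-2\mu\,\mathrm{Re}\,z+(\mu-p)(2\,\mathrm{Re}\,z+\rho^2)\big)\le\exp(\mu\rho^2+2p\rho).$$

For $r\ge1$, apply Parseval's identity with $\rho^2=r/\mu$ and use $r!\le e\sqrt r\,(r/e)^r$. This gives

$$\mathrm E[C_r(V')^2]\le e\sqrt r\;r!\,\mu^r\,e^{2\sqrt r},\tag{11}$$

and the last factor can be omitted when $V'=V$.

The Efron–Stein inequality [12, Theorem 3.1] bounds the variance of a function of independent variables by the sum of its expected conditional variances in the separate variables. Since $C_m(x+1)-C_m(x)=mC_{m-1}(x)$, it yields

$$\mathrm{var}[C_m(V)]\le m^2\sum_lv_l\,\mathrm E[C_{m-1}(V-V_l)^2]\le v\,(m-1)!\,\mu^{m-1}e^{O(\sqrt m)}.$$

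Here and below, the implied constants are absolute.

Equation 8 gives $K_r(c)\ge K_r(1)=r!\sum_{d\le r}\mu^d/d!$. Squaring, and keeping a single power of $\mu$, gives

$$K_m(c)^2\ge2^mm!\,\mu^m,\qquad K_{m-2}(c)^2\ge(2^{m-1}-2)\,\frac{((m-2)!)^2}{(m-1)!}\,\mu^{m-1}.$$

For $m\ge5$ we have $e\sqrt m\,2^{-m}\le1/4$. So the first bound and (11) give $|\mathrm EC_m(V)|\le K_m(c)/2$. Furthermore,

$$K_m(c)\ge\mathrm E(\mu+\Gamma_c)^2\,K_{m-2}(c)\ge D^2K_{m-2}(c).$$

Hence $|q(-c)|\ge D^2K_{m-2}(c)/2$. Combining these estimates,

$$W\le2^{-m}e^{O(\sqrt m)}\,v/D^4.$$

Because $D(D+1)^3\le8D^4$, it is enough that $2^{-m}e^{O(\sqrt m)}\le\delta/8$. This holds for some finite $m$ whatever $\delta$ is, and for $m=(1+o(1))\log_2(1/\delta)$ as $\delta\to0$. $\blacksquare$

## C The PRP Fails at Orders Six and Eight

**Theorem 2:** For every $\beta>0$ there are six-wise independent judgments for which no optimal classification is ranked. For every $\beta\ge1$ there are eight-wise independent judgments with this property.

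**Proof:** Take $(m,\kappa)=(2,1)$ for the first claim and $(m,\kappa)=(3,5)$ for the second. We construct $(2m+2)$-wise independent judgments.

*Step 1: Two distributions for the background count.* Let $\sigma$ be a large even integer and $\mu=\sigma^2$. Give a count $y$ the coordinate $\xi=(y-\mu)/\sigma$. Under the Poisson distribution of mean $\mu$, the moments of $\xi$ tend to those of the standard normal distribution as $\sigma\to\infty$. We start from the distributions in Figure 2.

| | $0$ | $\pm1$ | $\pm\frac32$ | $\pm2$ | $\pm3$ | $\pm4$ | $\mathrm E\xi^2,\mathrm E\xi^4,\dots$ |
|---|---|---|---|---|---|---|---|
| $Q$ | $\frac{115}{288}$ | $\frac{29}{120}$ | | $\frac{13}{240}$ | $\frac{11}{2520}$ | $\frac1{6720}$ | $1,3,15,105$ |
| $P$, $m=2$ | $\frac14$ | $\frac13$ | | $\frac1{24}$ | | | $1,2$ |
| $P$, $m=3$ | $\frac{11}{18}$ | $\frac1{30}$ | $\frac{32}{315}$ | $\frac5{84}$ | | | $1,3,10$ |

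*Figure 2: Limiting weight on each value of $\xi$. The listed moments are those of the normal distribution, except that the last in each $P$ row falls short by $\kappa$.*

Let $Q$ put weights on the nine counts of the first row so as to have total mass 1 and the first eight Poisson moments. These weights solve a fixed Vandermonde system whose right side converges. They therefore tend to the listed weights, and are positive for large $\sigma$.

Let $P$ put mass $\kappa\sigma^{-2m}$ at $y=0$, mass $u\sigma^{-4m-1}$ at $y=\mu+\sigma^3$, and further weights on the $2m+1$ counts of its row. Choose $u$ and these weights so that $\mathrm E\xi^r$ has its Poisson value for $0\le r\le2m+1$. The two outlying points contribute

$$\kappa(-1)^r\sigma^{r-2m}+u\,\sigma^{2r-4m-1}$$

to $\mathrm E\xi^r$. Divide the equation for $r=2m+1$ by $\sigma$, and let $\sigma\to\infty$. That equation becomes $u=\kappa$. The others become the Vandermonde system solved by the row in Figure 2. The limiting system is nonsingular with a positive solution, so $P$ exists and has positive weights for large $\sigma$.

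*Step 2: Comparing the distributions.* For $k=1,2,3$, let $g_P(k)$ and $g_Q(k)$ be the expectations of $1/(1+\delta k+Y)$ when $Y$ has distribution $P$ and $Q$ respectively. With $z=1+\delta k$, the function $1/(z+y)$ is a polynomial in $y$ of degree $2m-1$ plus

$$\frac{(y-\mu)^{2m}}{(z+\mu)^{2m}(z+y)}.$$

The polynomial has the same expectation under $P$ and $Q$. The point $y=0$ contributes $(\kappa/z+o(1))\mu^{-m}$ to the expected remainder under $P$. All other points of either distribution exceed $\mu/2$, and $\mathrm E(Y-\mu)^{2m}=O(\mu^m)$, so they contribute $O(\mu^{-m-1})$. Thus

$$\varepsilon_k:=g_P(k)-g_Q(k)=\Big(\frac\kappa{1+\delta k}+o(1)\Big)\mu^{-m}.\tag{12}$$

Let $N$ and $N'$ be independent copies of $1+2\delta+Y$ under $Q$. They have variance $\mu$, and all their values are $(1+o(1))\mu$. In this appendix put

$$\lambda=\frac{g_Q(2)-g_Q(3)}{g_Q(1)-g_Q(2)}=1+o(1).$$

Symmetrizing in $N$ and $N'$, with $w$ as in Appendix A, gives

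$$2g_Q(1)g_Q(3)-g_Q(2)\big(g_Q(1)+g_Q(3)\big)=\delta^2\,\mathrm E\big[(N-N')^2w(N)w(N')\big]=(2\delta^2+o(1))\mu^{-5}.$$

Dividing by $g_Q(1)-g_Q(2)=(\delta+o(1))\mu^{-2}$, we obtain

$$2g_Q(3)-(1+\lambda)g_Q(2)=(2\delta+o(1))\mu^{-3}.\tag{13}$$

We claim that for large $\sigma$,

$$(1+\lambda)\varepsilon_2-\varepsilon_3>2g_Q(3)-(1+\lambda)g_Q(2).\tag{14}$$

For $m=2$, the left side is positive and of order $\mu^{-2}$, so this follows from (13). For $m=3$, by (12) and (13), it is enough that

$$5\Big(\frac2{1+2\delta}-\frac1{1+3\delta}\Big)>2\delta.$$

This is equivalent to $5+20\delta>2\delta+10\delta^2+12\delta^3$, which holds for $\delta\le1$.

Inequality 14 rearranges to $\lambda g_P(2)>g_Q(3)+g_P(3)-g_P(2)$, whose right side is positive for large $\sigma$. So we can choose $\rho$ with

$$\frac{g_Q(1)-g_Q(2)}{g_P(2)}<\rho<\frac{g_Q(2)-g_Q(3)}{g_Q(3)+g_P(3)-g_P(2)}.\tag{15}$$

Both endpoints are $(\delta+o(1))/\mu$. From now on, fix $\sigma$ large enough for all the above, with $\varepsilon_2>0$, and fix such a $\rho\in(0,1)$.

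*Step 3: The documents.* Let $\alpha>0$ be small and $b=\lceil\alpha^{-2}\rceil$. Documents 1, 2 and 3 have independent judgments, with

$$p_1=\alpha,\qquad p_2=\rho\alpha+\alpha^2,\qquad p_3=\rho\alpha.$$

As $\alpha\to0$, the moments of the binomial distribution with parameters $b$ and $\mu/b$ tend to the Poisson moments. Since $P$ and $Q$ have positive weights on their supports, solving Vandermonde systems again gives, for small $\alpha$, distributions $P'\to P$ and $Q'\to Q$ on the same supports such that:

- $P'$ has the first $2m+1$ binomial moments.
- The mixture $p_3P'+(1-p_3)Q'$ has the first eight binomial moments.

Add $b$ background documents. Draw $Y$ from $P'$ if $Z_3=1$ and from $Q'$ otherwise. Make a uniformly random set of $Y$ background documents members of the class. All of this is done independently of $Z_1$ and $Z_2$.

The probability that $r$ given background documents are all members is $\mathrm E\binom Yr/\binom br$. This equals $(\mu/b)^r$ for $r\le8$. Given $Z_3=1$, it equals $(\mu/b)^r$ for $r\le2m+1$. Hence $\mathrm E\prod_{l\in U}Z_l=\prod_{l\in U}p_l$ whenever $|U|\le2m+2$, which is $(2m+2)$-wise independence.

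*Step 4: The classifications.* As $\alpha\to0$, Equation 1 gives these limits.

| Assigned | Limit of $f/\alpha$ |
|---|---|
| $\{1\}$ | $g_Q(1)$ |
| $\{1,2\}$ | $(1+\rho)g_Q(2)$ |
| $\{1,3\}$ | $g_Q(2)+\rho g_P(2)$ |
| $\{1,2,3\}$ | $(1+\rho)g_Q(3)+\rho g_P(3)$ |

By (15) and $\varepsilon_2>0$, the entry for $\{1,3\}$ is strictly the largest.

For small $\alpha$ we have $p_1>p_2>p_3>\mu/b$. The only ranked classifications not in the table are thus the empty set and the proper supersets of $\{1,2,3\}$. The empty set scores 0, because $Y>0$ whenever $Z_3=0$. In a superset, the three special documents contribute at most $f(\{1,2,3\})$, and the background contributes at most $\mu/(\delta b)=o(\alpha)$. So for small $\alpha$, the classification $\{1,3\}$ beats every ranked classification. $\blacksquare$

## D The Order Grows with $\beta$

**Theorem 3:** If $t\ge3$ and $\beta^2>2^{t+1}(t+1)(t+2)$, there are $t$-wise independent judgments on $t+2$ documents for which no optimal classification is ranked. Hence $t(\beta)\ge(2-o(1))\log_2\beta$ as $\beta\to\infty$.

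**Proof:** Use the parity example of Section 3, and put $N=\delta(t+1)+R$. The hypothesis gives $\delta<1/(4(t+3))$, so $N+\delta\le t+3$. We have $f(T+i+j)-f(T)=A-B$, where

$$A=\mathrm E\frac{Z_i+Z_j}{N+\delta}\le2p,\qquad B=\mathrm E\frac{2\delta Y}{N^2-\delta^2}\le2\delta.$$

At $p=0$ we have $A=0<B$. At $p=1/4$ we have $A\ge1/(2(t+3))>B$. Choose $p\in(0,1/4)$ with $A=B$, so that $f(T)=f(T+i+j)$. Since $N\ge1$ whenever $Y\ne0$,

$$f(T)+f(T+i+j)-f(T+i)-f(T+j)\le\mathrm E\frac{2\delta^2Y}{N(N^2-\delta^2)}\le\delta B=\delta A\le2\delta p.$$

On the other hand, Equation 2 and $\delta(t+1)\le1$ give

$$f(T+i)-f(T+j)\ge\frac p{2^t(t+1)(t+2)}>2\delta p.$$

Subtracting shows that $2f(T+i)>f(T)+f(T+i+j)$. So $T+i$ strictly beats $T$, $T+j$ and $T+i+j$.

Adding a document of $T$ to a nonempty proper subset of $T$ contributes a new term of at least $1/(2(t+3))$ to $f$, and reduces the other terms by at most $\delta$ in total. So $T$ beats these subsets. It also beats the empty set, whose expected effectiveness is at most $2^{-t}<t/(2(t+3))\le f(T)$.

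Finally, raise $p_j$ slightly, keeping it below $1/2$ and preserving these strict comparisons. The judgments remain $t$-wise independent. The ranked classifications are now the subsets of $T$, together with $T+j$ and $T+i+j$. The classification $T+i$ beats them all. $\blacksquare$
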